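# External Sampling for Every Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A disk access returns a block of $B$ elements, but a sampling algorithm can normally use only one of them, because the data may be stored in an adversarial order. Andoni, Indyk, Onak and Rubinfeld saved up to a factor of $\sqrt B$ for three testing problems and asked which other problems benefit from blocks. Narayanan, Rozhoň, Tětek and Thorup later gave algorithms for means, histograms and quantiles that are correct for every order and fast for favorable ones.

We prove a general theorem of the second kind. If a decision problem can be solved from $M$ samples with error probability $3^{-B}$, then it has an algorithm that is correct for every order of the data and, for almost every order of every data set, reads only $\tilde O(M/B+1)$ blocks. As a consequence, *every* distribution property testable with $T$ samples can be tested in this sense, at twice the distance, with $\tilde O(T/\sqrt B+1/\epsilon^2)$ block reads. Neither bound can be improved in general by more than logarithmic factors. The speedup requires only that the data be locally shuffled, and correctness requires no assumption on the order.

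## 1 Introduction

Many properties of a large data set can be decided from a small random sample. When the data resides on a disk, however, the relevant cost is the number of blocks read [15]. If the data is known to be in random order, a block of $B$ elements is worth $B$ samples. Without this knowledge, the standard approach keeps one element of each block and discards the rest.

Andoni, Indyk, Onak and Rubinfeld [3] asked whether the discarded elements can be put to use. For a data set of $m$ elements, they tested distinctness, uniformity and identity with $\tilde O(\sqrt{m/B})$ reads, and left open which other problems admit such savings. No general saving is possible for the worst order, since each block may consist of $B$ equal elements. Narayanan, Rozhoň, Tětek and Thorup [12] therefore sought algorithms that are always correct and stop early when the order allows it. They gave nearly instance-optimal algorithms for means, histograms, quantiles and cumulative distribution functions. Cross-validation of block samples had been used for histograms in the database literature [6, 7]. All of these results analyze particular estimators.

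Can an *arbitrary* sampling algorithm profit from a random order without trusting it? Consider testing uniformity on $[n]$. A trusting algorithm reads about $\sqrt n/B$ blocks. An adversary can prepare $n/(2B)$ random-looking blocks and fill the disk with copies of them. Half of the domain is then missing, yet nothing looks unusual until two copies of one block are read, which takes about $\sqrt{n/B}$ reads. For other problems, one might expect subtler arrangements that remove the benefit of blocks altogether.

**Our Results.** We show that for property testing this example is the worst one, up to logarithmic factors.

The input is a sequence $x\in[n]^m$, stored in $N=m/B$ blocks, with empirical distribution $p_x$. A *problem* is a pair $(\mathcal Y,\mathcal N)$ of disjoint sets of distributions on $[n]$. The answer YES is wrong if $p_x\in\mathcal N$, and the answer NO is wrong if $p_x\in\mathcal Y$. A *sampling algorithm* sees independent samples from the distribution. Throughout, $n\ge2$ and $w$ is any integer with $w\ge\log_2(8mn)$. The notation $\tilde O$ hides powers of $w$.

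The blocks are partitioned into *zones*, known to the algorithm, each with at least $N/Z$ blocks. A *shuffle* of $x$ permutes the elements of each zone uniformly and independently. With one zone, this is a uniformly random order. With more zones, the contents of different zones may differ arbitrarily.

An algorithm of *cost* $Q$ reads each block independently with probability $\min(1,Q/N)$. It may answer YES, answer NO, or abstain. We call it *safe* if, for every $x\in[n]^m$:

- on input $x$, it gives a wrong answer with probability at most $2^{-w}$;
- on a shuffle of $x$, it abstains with probability at most $2^{-w}$.

After an abstention, one can run the original algorithm at one read per sample. One can also scan the whole input, which adds less than one read to the expected cost on a shuffle. The definition resembles testable learning [14], where an assumption is needed for completeness but not for soundness.

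We prove the following.

- **Any problem (Theorem 3.1).** If $M$ samples suffice for error probability $3^{-B}$, there is a safe algorithm of cost $\tilde O(M/B+Z)$.
- **Any property (Theorem 4.1).** If a property is testable with $T$ samples at $\ell_1$-distance $\epsilon/2$, it has a safe tester at distance $\epsilon$ of cost $\tilde O(T/\sqrt B+1/\epsilon^2+Z)$.
- **Optimality (Section 5).** For constant $\epsilon$ and one zone, uniformity testing matches both bounds up to logarithmic factors. Moreover, some dependence on $w$ is necessary.

Thus the price of not trusting the order is at most the price of $O(B)$ bits of confidence. Constant confidence would not suffice in Theorem 3.1. To certify that an all-zero input does not contain an $f$ fraction of ones takes $\Omega(1/f)$ reads when $N\ge 1/f$, although $O(1/f)$ samples give constant error.

The main technical step is a comparison between random blocks and random single elements (Lemmas 2.4 and 2.5). In a shuffle, all unread positions of a zone have the same conditional distribution. We use this to show that any evidence against a shuffle that lies in untouched blocks can also be found in the blocks being read. The algorithm then comes from the minimax theorem.

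Our bounds count block reads only. The decision rule solves a large linear program, and we make no claim about internal running time. Also, for the problems treated in [3] and [12], those papers bound the cost for every order, which our theorems do not replace.

**Applications to Other Problems.** Take $\epsilon$ constant and $Z=1$. Identity, monotonicity, unimodality and log-concavity on $[n]$ are testable with $O(\sqrt n)$ samples [1]. By Theorem 4.1, each has a safe tester of cost $\tilde O(\sqrt{n/B}+1)$. This depends only logarithmically on $m$, whereas the worst-case bound of [3] gives no saving once $m\ge nB$.

Theorem 3.1 can save more than $\sqrt B$. Independence of two attributes with $a\ge b$ values is testable with error $e^{-k}$ from $O((a^2bk)^{1/3}+\sqrt{abk}+k)$ samples [8]. It therefore has a safe tester of cost $\tilde O((a^2b)^{1/3}/B^{2/3}+\sqrt{ab/B}+1)$.

## 2 Certifying a Single Answer

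We begin with an algorithm that only has to certify the answer YES. This case contains the main idea.

**Theorem 2.1.** *Suppose $(\mathcal Y,\mathcal N)$ has a sampling algorithm with $M$ samples and error probability at most $\exp(-12Bw^2)$. Then there is an algorithm of cost $O(Mw/B+w^2+Zw)$ that:*

- *accepts a shuffle of $x$ with probability at least $1-2^{-w}$ if $p_x\in\mathcal Y$;*
- *accepts $x$ with probability at most $2^{-w}$ if $p_x\in\mathcal N$.*

The algorithm is given in Figure 1. We assume that inputs of both kinds exist, since otherwise a constant answer works.

> **CERTIFY$(\mathcal Y,\mathcal N)$**
>
> Let $Q=4800w(M/B+8w)+48Zw$ and $\pi=Q/N$. If $Q\ge N$, read everything and accept if and only if $p_x\in\mathcal Y$. Otherwise:
>
> 1. Without accessing the disk, solve the following finite zero-sum game. The first player picks a rule that accepts or rejects given the locations and contents of the blocks read in step 2. The second player picks inputs $x,x'$ with $p_x\in\mathcal Y$ and $p_{x'}\in\mathcal N$. The first player pays $\Pr[\text{a shuffle of }x\text{ is rejected}]+\Pr[x'\text{ is accepted}]$.
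> 2. Read each block independently with probability $\pi$.
> 3. Apply a rule drawn from an optimal mixed strategy of the first player.

*Figure 1: Algorithm for certifying the answer YES.*

### 2.1 Analysis: Proof of Theorem 2.1

Assume $Q<N$, and set
$$\eta=2^{-3w},\qquad \gamma=2^{-2w},\qquad r=4Bw,\qquad s=1/r .$$
Note that $w\ge4$, $\eta m\le\gamma$ and $M+2r\le m$.

For distributions $a,b$, let $H^2(a,b)=\sum_c(\sqrt{a(c)}-\sqrt{b(c)})^2$. Let $D(a\|b)$ be the Kullback–Leibler divergence, with natural logarithms.

**Fact 2.2.** *$H$ is a metric, $H^2$ is jointly convex, and $H^2(a,b)\le\min(\|a-b\|_1,\,D(a\|b))$. If $b(c)\ge2^{-4w}$ for all $c$, then $D(a\|b)\le4w\,H^2(a,b)$.*

These facts are standard. The last one (see [4]) follows by applying $t\ln t-t+1\le(2+\max(0,\ln t))(\sqrt t-1)^2$ to $t=a(c)/b(c)$.

By the minimax theorem, it suffices to fix a mixed strategy of the second player and find a rule with expected payment at most $2^{-w}$. Let $\nu$ be the law of $x'$. Let $\mu$ be the law obtained by drawing $x$, shuffling it, and replacing each entry independently, with probability $\eta$, by a uniform symbol. This noise is used only in the analysis. The law $\mu$ has two properties:

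- It is invariant under permutations within zones.
- Given any other entries, an entry takes each value with probability at least $\eta/n\ge2^{-4w}$.

For a set of positions $U\subseteq[m]$, let $\nu_U,\mu_U$ be the marginals on $U$. Define
$$W_U(y)=\nu_U(y)^{1-s}\mu_U(y)^s,\qquad F(U)=\sum_yW_U(y),$$
where sums over $y$ range over the support of $\nu_U$. By Hölder's inequality, $F(U)\le1$. A small value of $F(U)$ means that the entries in $U$ distinguish $\nu$ from $\mu$.

For $i\notin U$, let $a_i^y$ and $b_i^y$ be the laws of entry $i$ under $\nu$ and $\mu$ respectively, given that the entries in $U$ equal $y$. Put
$$g(U,i)=\sum_yW_U(y)\,H^2(a_i^y,b_i^y)\le2 .$$

**Lemma 2.3.** *For $i\notin U$,*
$$s\,g(U,i)\le F(U)-F(U\cup\{i\})\le4ws\,g(U,i).$$
*In particular, $F$ does not increase as $U$ grows.*

*Proof.* The difference equals $\sum_yW_U(y)\bigl(1-\sum_ca(c)^{1-s}b(c)^s\bigr)$, where $a=a_i^y$ and $b=b_i^y$. The weighted AM–GM inequality gives $a^{1-s}b^s\le(1-2s)a+2s\sqrt{ab}$ pointwise, so the parenthesis is at least $sH^2(a,b)$. Since $1-e^{-t}\le t$, it is at most $sD(a\|b)\le4wsH^2(a,b)$. □

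The next lemma is where the shuffle is used.

**Lemma 2.4.** *Let $U\subseteq V$ with $|V\setminus U|\le B$, and let $i,j\notin V$ lie in the same zone. Then*
$$g(U,i)\le2g(U,j)+11g(V,i)+11g(V,j).$$

*Proof.* Let $y$ denote values on $U$ and $y'$ values on $V\setminus U$. Swapping $i$ and $j$ preserves $\mu$, so $b_i^y=b_j^y$ and $b_i^{yy'}=b_j^{yy'}$. By the triangle inequality,
$$g(U,i)\le2g(U,j)+2\sum_yW_U(y)H^2(a_i^y,a_j^y).$$
We have $a_i^y=\sum_{y'}\nu(y'\mid y)\,a_i^{yy'}$, and likewise for $j$. By convexity and the triangle inequality,
$$H^2(a_i^y,a_j^y)\le\sum_{y'}\nu(y'\mid y)\,H^2(a_i^{yy'},a_j^{yy'})
\le2\sum_{y'}\nu(y'\mid y)\Bigl(H^2(a_i^{yy'},b_i^{yy'})+H^2(a_j^{yy'},b_j^{yy'})\Bigr).$$
Finally, $\mu(y'\mid y)\ge2^{-4wB}\ge e^{-1/s}$, so
$$W_V(y,y')=W_U(y)\,\nu(y'\mid y)^{1-s}\mu(y'\mid y)^s\ge W_U(y)\,\nu(y'\mid y)/e .$$
Combining the three displays proves the lemma, because $4e<11$. □

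Let $R_{\rm blk}$ be the set of positions read in step 2. Let $R_{\rm elt}$ contain each position independently with probability $\tau_0=\pi/(2400w)$. We show that the first set is essentially as informative as the second. The proof compares two partial derivatives, in the manner of Aizenman and Grimmett's argument in percolation [2].

**Lemma 2.5.** $\mathbb E\,F(R_{\rm blk})\le\mathbb E\,F(R_{\rm elt})+\gamma$.

*Proof.* Generate a configuration as follows. Each block is independently *open* with probability $\pi$, and *closed* otherwise. Each position is then independently *revealed*, with probability $\sigma$ in an open block and $\tau$ in a closed block. Let $U$ be the revealed set, and let $\Phi(\sigma,\tau)=\mathbb E\,F(U)$. This is a polynomial that is nonincreasing in each variable on $[0,1]^2$.

Suppose $0\le\tau\le\sigma\le1/2$, and fix a zone with $z$ blocks. Let $O$ and $C$ be its sets of unrevealed positions in open and in closed blocks, respectively. Put
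$$G_O=\mathbb E\sum_{i\in O}g(U,i),\qquad G_C=\mathbb E\sum_{i\in C}g(U,i).$$
We first bound $G_C$ in terms of $G_O$.

Given a configuration $\omega$ and $i\in C$, define a random configuration $\omega^i$. Open the block of $i$, keep $i$ unrevealed, and reveal each other unrevealed position of that block independently with probability $(\sigma-\tau)/(1-\tau)$. Write $U^i$ and $O^i$ for the resulting sets. This operation turns the law of $\omega$ conditioned on $i\in C$ into its law conditioned on $i\in O$. Moreover,
$$\frac{\Pr[i\in C]}{\Pr[i\in O]}=\frac{(1-\pi)(1-\tau)}{\pi(1-\sigma)}\le\frac2\pi .$$
Hence, for every nonnegative function $h$,
$$\mathbb E\sum_{i\in C}h(\omega^i,i)\le\frac2\pi\,\mathbb E\sum_{i\in O}h(\omega,i).\tag{1}$$

Call $\omega$ *good* if $|O|\ge\pi zB/4$. The variable $|O|/B$ is a sum of $z$ independent variables in $[0,1]$, and its mean is at least $\pi z/2$. Also $\pi z\ge Q/Z\ge48w$. By the Chernoff bound, $\omega$ fails to be good with probability at most $e^{-\pi z/16}\le e^{-3w}$.

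Let $\bar g(\omega)$ be the average of $g(U,j)$ over $j\in O$, or $0$ if $O$ is empty. If $\omega$ is good and $i\in C$, then $O\subseteq O^i$ and $|O^i|\le|O|+B\le2|O|$. Apply Lemma 2.4 with $V=U^i$ and average over $j\in O$. This gives
$$g(U,i)\le2\bar g(\omega)+11\,g(U^i,i)+22\,\bar g(\omega^i).$$
Sum over $i\in C$ and take the expectation over good configurations. The first term contributes at most $8G_O/\pi$, since $|C|\le zB\le4|O|/\pi$. By (1), the other two contribute at most $22G_O/\pi$ and $44G_O/\pi$. Using $g\le2$ on the remaining configurations, we obtain
$$G_C\le\frac{74}\pi\,G_O+2zBe^{-3w}.\tag{2}$$

Differentiating with respect to the probability of revealing each position gives
$$-\partial_\tau\Phi=\frac1{1-\tau}\sum_{\text{zones}}\mathbb E\sum_{i\in C}\bigl(F(U)-F(U\cup\{i\})\bigr).$$
The same formula holds with $\sigma$ and $O$ in place of $\tau$ and $C$. By Lemma 2.3, $-\partial_\tau\Phi\le8ws\sum G_C$ and $-\partial_\sigma\Phi\ge s\sum G_O$, where the sums are over zones. Since $16ws\le4$ and $me^{-3w}\le\gamma$, inequality (2) yields
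$$-\partial_\tau\Phi\le\frac{592w}{\pi}\,(-\partial_\sigma\Phi)+4\gamma .$$

Now follow the path $\sigma=(1+t)/4$, $\tau=(1-t)\tau_0$ for $t\in[0,1]$. Along it,
$$\frac{d\Phi}{dt}\le\Bigl(\frac{592}{2400}-\frac14\Bigr)(-\partial_\sigma\Phi)+4\tau_0\gamma\le\gamma .$$
Therefore
$$\mathbb E\,F(R_{\rm blk})=\Phi(1,0)\le\Phi(\tfrac12,0)\le\Phi(\tfrac14,\tau_0)+\gamma\le\Phi(\tau_0,\tau_0)+\gamma=\mathbb E\,F(R_{\rm elt})+\gamma.\qquad\square$$

It remains to show that $\mathbb E\,F(R_{\rm elt})$ is small. For this, the sampling algorithm must tolerate the noise in $\mu$. The next lemma holds for sampling with or without replacement.

**Lemma 2.6.** *Suppose a problem has an algorithm with $M$ samples and error at most $\delta$, and let $t\ge1$ be an integer. There is a deterministic rule on $M+2t$ samples such that, with probability at least $1-2\delta(M+2t)^{2t}$, it is correct on every sequence within Hamming distance $t$ of the sample.*

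*Proof.* Make the algorithm deterministic by giving the more likely answer on each sample. This at most doubles the error. Call a sequence of length $M+2t$ *YES-pure* if all its subsequences of length $M$ receive the answer YES, and define *NO-pure* similarly. A YES-pure and a NO-pure sequence differ in more than $2t$ places, since otherwise they would share a subsequence of length $M$.

Answer YES exactly on the sequences within distance $t$ of a YES-pure sequence. By a union bound, the sample is pure for the correct answer with the stated probability. In that case the rule is correct on every sequence within distance $t$ of it. □

**Lemma 2.7.** $\mathbb E\,F(R_{\rm elt})\le4\gamma$.

*Proof.* Samples without replacement can simulate independent samples: draw the pattern of coincidences among $M$ uniform indices in $[m]$, and use a new sample for each new index. So we may apply Lemma 2.6 without replacement, with $t=r$. Its failure probability is at most $2e^{-12Bw^2}2^{2wr}\le\gamma^r$.

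The expected size of $R_{\rm elt}$ is $\tau_0m\ge2(M+2r)\ge16w$. By the Chernoff bound, $|R_{\rm elt}|<M+2r$ has probability at most $e^{-2w}\le\gamma$.

Condition on any size that is at least $M+2r$. Run the rule on $M+2r$ distinct positions of $R_{\rm elt}$, chosen and ordered at random. Under $\nu$, it answers YES with probability at most $\gamma^r$. Under $\mu$, it answers NO with probability at most $2\gamma^r$, because the noise changes more than $r$ entries with probability at most $(\eta m)^r$.

The conditional expectation of $F(R_{\rm elt})$ equals $\sum P_\nu^{1-s}P_\mu^s$, where $P_\nu$ and $P_\mu$ are the two joint laws of $R_{\rm elt}$, its contents, and the chosen positions. Split this sum according to the answer, and apply Hölder's inequality to each part. The sum is at most
$$P_\nu(\text{YES})^{1-s}+P_\mu(\text{NO})^s\le\gamma^{r-1}+2\gamma\le3\gamma.\qquad\square$$

Lemmas 2.5 and 2.7 give $\mathbb E\,F(R_{\rm blk})\le5\gamma$. Consider the rule that, on reading $y$ at the positions $R=R_{\rm blk}$, accepts when $\mu_R(y)\ge\nu_R(y)$. Its error probabilities under $\mu$ and $\nu$ sum to
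$$\mathbb E\sum_y\min(\mu_R(y),\nu_R(y))\le\mathbb E\,F(R)\le5\gamma .$$
Removing the noise from $\mu$ adds at most $\eta m\le\gamma$. The value of the game is thus at most $6\gamma\le2^{-w}$, which proves Theorem 2.1.

## 3 Deciding Any Problem

We now obtain an algorithm that gives both answers, and that rarely abstains on a shuffle even when $p_x$ lies in neither $\mathcal Y$ nor $\mathcal N$.

**Theorem 3.1.** *If a problem has a sampling algorithm with $M$ samples and error probability at most $3^{-B}$, then it has a safe algorithm of cost $O((M/B+Z)\,w^4)$.*

The algorithm, shown in Figure 2, assigns to every distribution an answer that can be certified for it.

> **DECIDE$(\mathcal Y,\mathcal N)$**
>
> 1. From the given algorithm, build a noise-tolerant test $\psi$ by majority voting and Lemma 2.6.
> 2. Let $\mathcal Y^+$ be the set of distributions that $\psi$ accepts with probability at least $1/2$, and let $\mathcal N^+$ be its complement.
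> 3. Run CERTIFY$(\mathcal Y^+,\mathcal N)$ and CERTIFY$(\mathcal N^+,\mathcal Y)$ on the same blocks.
> 4. Answer YES if the first call accepts. Otherwise answer NO if the second accepts. Otherwise abstain.

*Figure 2: Safe algorithm for an arbitrary problem.*

### 3.1 Analysis: Proof of Theorem 3.1

Let $p^\eta$ be the mixture of $p$, with weight $1-\eta$, and the uniform distribution on $[n]$, with weight $\eta$.

To invoke Theorem 2.1, we need a test that accepts all of $\mathcal Y^+$ with very high probability. The following main-memory lemma supplies it. Its proof uses a sequential coupling in the style of Marton [10], and its statement is akin to reverse hypercontractivity [11].

**Lemma 3.2.** *Let $\psi$ be a test with $M\le m$ samples, and let $k\ge1$. There is a test $\psi'$ with $2M$ samples such that, for every distribution $p$:*

- *if $\psi$ accepts $p$ with probability at least $1/3$, then $\psi'$ accepts $p$ with probability at least $1-e^{-k}$;*
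- *if $\psi$ accepts $p^\eta$ with probability at most $e^{-1600kw}$, then $\psi'$ accepts $p$ with probability at most $e^{-k}$.*

*Proof.* Let $K$ be the following channel. With probability $1/2$ it outputs $\bot$. Otherwise it outputs its input with probability $1-\eta$, and a uniform symbol with probability $\eta$. Every output has probability at least $\eta/(2n)\ge2^{-4w}$.

Given $X\in[n]^{2M}$, pass each entry through $K$. Call the outcome a *success* if at least $M$ outputs differ from $\bot$ and $\psi$ accepts the first $M$ of them. Let $\Psi(X)$ be the probability of success. The test $\psi'$ accepts when $\Psi(X)\ge\theta$, where $\theta=e^{-1599kw}$.

For $X\sim p^{\otimes2M}$, the outputs other than $\bot$ are independent samples from $p^\eta$. The second claim therefore follows from Markov's inequality.

For the first claim we need a one-step coupling. Let $p^*$ give mass $1/2$ to $\bot$ and $p(u)/2$ to each symbol $u$. For a distribution $a$ on $[n]$, let $a\otimes K$ be the joint law of the input and output of $K$. We construct a joint law $\Gamma$ with marginals $a$ and $p^*$ such that
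$$H^2(\Gamma,a\otimes K)\le54H^2(a,p)+3\eta.\tag{3}$$

Put $c(u)=\min(a(u),p(u)/2)$. Let $\Gamma_0$ give mass $a(u)/2$ to each of $(u,u)$ and $(u,\bot)$. Let $\Gamma_1$ give these pairs the masses $c(u)$ and $a(u)-c(u)$. The second marginal of $\Gamma_1$ exceeds $p^*$ at $\bot$ by $d=\sum_u(p(u)/2-c(u))$, and is at most $p^*$ elsewhere. Moving mass $d$ from $\bot$ to the deficient symbols, without changing first coordinates, gives $\Gamma$.

When $p(u)>2a(u)$, we have $p(u)/2\le6(\sqrt{p(u)}-\sqrt{a(u)})^2$. Hence $H^2(\Gamma,\Gamma_1)\le2d\le12H^2(a,p)$. Next, using $(\sqrt\alpha-\sqrt\beta)^2\le(\alpha-\beta)^2/\beta$,
$$H^2(\Gamma_1,\Gamma_0)\le\sum_{u:\,a(u)>0}\frac{\min(|p(u)-a(u)|,\,a(u))^2}{a(u)}\le6H^2(a,p).$$
The last step holds term by term. Both when $p(u)\le2a(u)$ and when $p(u)>2a(u)$, it follows from $(1+\sqrt2)^2<6$. Finally, $H^2(\Gamma_0,a\otimes K)\le\|\Gamma_0-a\otimes K\|_1\le\eta$. The triangle inequality now gives (3).

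Suppose the first claim fails, so that $\Psi(X)<\theta$ has probability greater than $e^{-k}$. Draw $X$ from $p^{\otimes2M}$ conditioned on this event, and let $a_t$ be the law of $X_t$ given $X_1,\dots,X_{t-1}$. By the chain rule, $\sum_t\mathbb E\,D(a_t\|p)\le k$.

Generate outputs $Y_1,\dots,Y_{2M}$ in two ways.

1. Draw $Y_t$ from $\Gamma^{(t)}(\cdot\mid X_t)$, where $\Gamma^{(t)}$ is the coupling for $a=a_t$. Given all earlier inputs and outputs, $Y_t$ has law $p^*$. So the outputs are independent with law $p^*$, and success has probability at least $\frac12\cdot\frac13$.
2. Draw $Y_t$ from $K(\cdot\mid X_t)$. Success has probability less than $\theta$.

By data processing, the divergence of the first joint law of $(X,Y)$ from the second is at least $\frac16\ln(1/\theta)-\ln2>240kw$. On the other hand, by Fact 2.2 and (3), this divergence equals
$$\sum_t\mathbb E\,D\bigl(\Gamma^{(t)}(\cdot\mid X_t)\,\big\|\,K(\cdot\mid X_t)\bigr)\le4w\sum_t\mathbb E\,H^2(\Gamma^{(t)},a_t\otimes K)\le4w(54k+6M\eta)\le240kw .$$
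This is a contradiction. □

We now fix the parameters in Figure 2. Let $k=12Bw^2$ and $\kappa=1600kw$. The majority of $j$ runs of the given algorithm errs with probability at most $(8/9)^{Bj/2}$. Thus $O(w^3)$ runs reduce the error to $e^{-4\kappa}$.

Apply Lemma 2.6 with $t=\kappa/w$, and call the resulting test $\psi$. It uses $M'=O(Mw^3+Bw^2)$ samples. If $M'>m$, a full scan meets the bound of the theorem, so assume $M'\le m$.

A sample from $p^\eta$ is a sample from $p$ with some entries replaced. More than $t$ entries are replaced with probability at most $(\eta m)^t\le4^{-\kappa}$. So for $p\in\mathcal Y\cup\mathcal N$, the test $\psi$ run on $p^\eta$ gives the wrong answer for $p$ with probability at most
$$2e^{-4\kappa}4^{\kappa}+4^{-\kappa}\le e^{-\kappa}.$$

By Lemma 3.2, the problem $(\mathcal Y^+,\mathcal N)$ has a sampling algorithm with $2M'$ samples and error $e^{-k}$. Negating $\psi$ gives the same for $(\mathcal N^+,\mathcal Y)$. Theorem 2.1 therefore applies to both calls in step 3, at cost $O(Mw^4/B+w^3+Zw)$.

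If $p_x\in\mathcal N$, a wrong answer requires the first call to accept. If $p_x\in\mathcal Y$, it requires the second call to accept. In either case this has probability at most $2^{-w}$. Finally, every $p_x$ lies in $\mathcal Y^+$ or in $\mathcal N^+$, so on a shuffle the corresponding call accepts with probability at least $1-2^{-w}$. This proves Theorem 3.1.

## 4 Testing Any Property

Let $\mathcal P$ be any set of distributions on $[n]$, and let $0<\epsilon\le2$. A distribution is *$\epsilon$-far* from $\mathcal P$ if its $\ell_1$-distance from every member is at least $\epsilon$.

**Theorem 4.1.** *Suppose a test with $T$ samples accepts every distribution in $\mathcal P$ and rejects every distribution that is $\epsilon/2$-far from $\mathcal P$, each with probability at least $2/3$. Then there is a safe algorithm for distinguishing $\mathcal P$ from $\epsilon$-far, of cost*
$$O\Bigl(\Bigl(\frac T{\sqrt B}+\frac1{\epsilon^2}+Z\Bigr)w^5\Bigr).$$

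### 4.1 Analysis: Proof of Theorem 4.1

We must meet the hypothesis of Theorem 3.1 with roughly $T\sqrt B$ samples, whereas majority voting would use $TB$. A square-root dependence on the confidence is known for identity testing [9].

For a general test, we use subsampling and analyze it by conditioning on a prefix of the sample. This is the standard correlation-rounding argument [13], which Blanc and Valiant [5] applied to subsampling against adaptive adversaries. We prove the form that we need.

Let $\varphi:[n]^T\to[0,1]$ be the acceptance probability of the given test. For $X\in[n]^M$, let $\bar\varphi(X)$ be the average of $\varphi$ over all ordered $T$-tuples of distinct positions of $X$.

**Lemma 4.2.** *Suppose $\varphi$ accepts every distribution within $\ell_1$-distance $\alpha$ of $p$ with probability at most $1/3$. If $\kappa\ge1$ and $M\ge25T\sqrt\kappa+50\kappa/\alpha^2$, then $\Pr_{X\sim p^{\otimes M}}[\bar\varphi(X)\ge1/2]\le e^{-\kappa}$.*

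*Proof.* Suppose not, and condition $X$ on $\bar\varphi(X)\ge1/2$. The conditioned law is exchangeable. Let $p_t$ be the law of $X_{t+1}$ given $X_1,\dots,X_t$, and put $d_t=\mathbb E\,D(p_t\|p)$. By the chain rule, $\sum_{t<M}d_t\le\kappa$.

For $t\le u$, exchangeability gives $\mathbb E[p_u\mid X_1,\dots,X_t]=p_t$, and hence $\mathbb E\,D(p_u\|p_t)=d_u-d_t$. So $d_t$ is nondecreasing, and $d_t\le2\kappa/M$ for $t\le M/2$. The range $[0,M/2]$ contains at least $M/(4T)$ consecutive intervals of length $T$. One of them, say $[t,t+T]$, satisfies $d_{t+T}-d_t\le8\kappa T/M^2$.

Consider the law of $(X_{t+1},\dots,X_{t+T})$ given the first $t$ entries. Its expected divergence from $p_t^{\otimes T}$ is
$$\sum_{u=t}^{t+T-1}(d_u-d_t)\le\frac{8\kappa T^2}{M^2}.$$
By Pinsker's inequality, the expected total variation distance between these laws is at most $2T\sqrt\kappa/M\le0.08$. By Pinsker's and Markov's inequalities, $\Pr[\|p_t-p\|_1>\alpha]\le4\kappa/(M\alpha^2)\le0.08$. Therefore
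$$\tfrac12\le\mathbb E\,\bar\varphi(X)=\mathbb E\,\varphi(X_{t+1},\dots,X_{t+T})\le\tfrac13+0.16,$$
a contradiction. □

Set $k=2B$, $\kappa=1600kw$ and $\alpha=\epsilon/4$. Let $M=O(T\sqrt{Bw}+Bw/\epsilon^2)$ be the least integer allowed by Lemma 4.2. If $M>m$, a full scan meets the bound of the theorem. Otherwise $\eta\le1/M\le\epsilon/8$.

Let $\psi$ accept when $\bar\varphi\ge1/2$. If $p\in\mathcal P$, then $\mathbb E\,\bar\varphi\ge2/3$, so $\psi$ accepts $p$ with probability at least $1/3$. If $p$ is $\epsilon$-far, then $\|p^\eta-p\|_1\le\epsilon/4$, so every distribution within $\alpha$ of $p^\eta$ is $\epsilon/2$-far. By Lemma 4.2, $\psi$ accepts $p^\eta$ with probability at most $e^{-\kappa}$.

Lemma 3.2 now gives an algorithm with $2M$ samples and error at most $e^{-2B}\le3^{-B}$. Applying Theorem 3.1 to it proves Theorem 4.1.

## 5 Lower Bounds

In this section there is one zone, and algorithms may be adaptive. We ask for less than safety. Call an algorithm *weakly safe* if it answers YES with probability at least $0.9$ on a shuffle of any $x$ with $p_x\in\mathcal Y$, and with probability at most $0.1$ on any $x$ with $p_x\in\mathcal N$.

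Our first bound is a birthday argument, as in [3], adapted so that the positive instance is in random order.

**Proposition 5.1.** *Let $n\ge2B$ divide $m$. Any weakly safe algorithm that distinguishes uniform from $1$-far from uniform makes $\Omega(\sqrt{n/B})$ expected reads on a shuffle of the uniform data set.*

*Proof.* Let $X$ be such a shuffle, and let $J=\lfloor n/(2B)\rfloor$. Form $X'$ by making each block a copy of one of the first $J$ blocks of $X$, chosen uniformly and independently. At most $n/2$ symbols occur in $X'$, so it is $1$-far from uniform.

Suppose the algorithm makes $Q$ expected reads on $X$. Make it abstain whenever it would exceed $q=\lfloor10Q\rfloor$ reads. It still answers YES with probability at least $0.8$ on $X$, and at most $0.1$ on $X'$. Any $q$ distinct blocks of $X$ have the same joint law. The two executions can therefore be coupled to agree unless two distinct blocks read from $X'$ are copies of the same block of $X$. Hence $0.7\le q^2/(2J)$. □

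For this problem, $T=O(\sqrt n)$ samples give constant error, and $M=O(\sqrt{nB})$ samples give error $3^{-B}$ [9]. So the terms $T/\sqrt B$ and $M/B$ in our theorems are both optimal up to powers of $w$.

The second bound shows that blocks can be useless when elements are sufficiently long. In particular, Theorem 3.1 has no version that is independent of $w$.

**Proposition 5.2.** *For all $t\ge2$ and $B$, there are $m$, $n$ and a problem solvable from $t$ samples with error $3^{-B}$, for which every weakly safe algorithm makes at least $0.8t$ expected reads on the shuffle of some input.*

*Proof.* Take $N\ge t^23^B$. An element consists of an identifier $i\in[m]$ and one bit $e_i(I)$ for each $t$-subset $I\subseteq[m]$ containing $i$. Each identifier occurs once. Call $I$ *odd* if $\sum_{i\in I}e_i(I)$ is odd.

Place the identifiers on the disk in uniformly random order. Then choose the bits uniformly, subject to one of two conditions:

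- for a positive input, no set is odd;
- for a negative input, $I$ is odd exactly when its identifiers lie in $t$ different blocks.

Let $\mathcal Y$ and $\mathcal N$ be the sets of empirical distributions that arise in the two cases. The sampling algorithm answers NO exactly when its $t$ samples have distinct identifiers that form an odd set. It errs only if two samples come from one block, which has probability at most $t^2/N\le3^{-B}$.

Any collection of fewer than $t$ blocks has the same law in both cases. Indeed, every set $I$ contained in these blocks is even, and the visible bits of all other sets are uniform and independent. So on a random positive input, the algorithm answers YES after fewer than $t$ reads with probability at most $0.1$. The law of the positive input is invariant under shuffling, so the algorithm answers YES on it with probability at least $0.9$. It therefore makes at least $t$ reads with probability at least $0.8$. □

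## 6 Open Problems

Our decision rule comes from the minimax theorem. For which problems can it be made computationally efficient?

It would also be interesting to weaken the hypothesis of Theorem 3.1 from error probability $3^{-B}$ to constant error under $\tilde O(B)$ adversarial changes to the sample. For estimating a mean on shuffled data, this would replace $1/\epsilon^2$ by $1/\epsilon+1/(B\epsilon^2)$, up to logarithmic factors, in line with [12].
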